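# Learning Classes of Finite Vapnik-Chervonenkis Dimension in One Pass with Little Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blumer, Ehrenfeucht, Haussler and Warmuth proved that a well-behaved concept class is learnable exactly when its Vapnik-Chervonenkis dimension $d$ is finite. We strengthen their theorem by giving randomized learning algorithms that see each example once and retain only a few examples and counters. For every class with a countable dense approximation, the optimal sample size $O((d+\log(1/\delta))/\varepsilon)$ is attained with storage polynomial in $d$, the dual dimension, and $\log\log(1/\varepsilon\delta)$. For every fixed $\gamma>0$, the $(1+\gamma)$-th power of this sample size is attained with storage independent of $\varepsilon$ and $\delta$. On countable domains the latter storage is $O(d^5)$. The hypotheses may lie outside the class, and we prove that this is necessary.

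## 1. Introduction

The main theorem of [BEHW86] says that finite dimension is necessary and sufficient for distribution-free learning. For sufficiency, one collects a sample and returns any concept consistent with it. The sample size has since been reduced to the order of
$$m_0=\frac{d+\log(1/\delta)}{\varepsilon},$$
where $\varepsilon$ bounds the error and $\delta$ the probability of failure. This was first done by Hanneke [H16], building on [Si15]. Other optimal algorithms appear in [L23] and [RZ26], and the matching lower bound is in [EHKV89].

All these algorithms work on stored samples of size proportional to $m_0$. In their last section, Blumer et al. ask what can be learned if examples must be processed one at a time in bounded space. Floyd [F89] treated special families of classes. For general classes we know of two methods.

The first is boosting by filtering [S90], [Fr95], [BHK09]. It keeps at least of order $\log(1/\varepsilon)$ weak hypotheses, and its best sample bounds lose logarithmic factors. The second is the trial and error method of Ameur, Fischer, Höffgen and Meyer auf der Heide [AFHM96]. It keeps $k$ examples if the class has a compression scheme of size $k$, but $k$ then appears in the exponent of the sample size. Such schemes always exist [MY16], even with $k=O(d^2\log^2 2d)$ [C+26].

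Our main result improves on both methods. For a fixed class and fixed $\delta$, the comparison is as follows.

| Method | Sample size | Storage |
|---|---|---|
| Optimal batch learning | $O(1/\varepsilon)$ | $O(1/\varepsilon)$ |
| Boosting by filtering | $\varepsilon^{-1}(\log\frac1\varepsilon)^{O(1)}$ | $(\log\frac1\varepsilon)^{O(1)}$ |
| Trial and error | about $\varepsilon^{-k-1}$ | $O(1)$ |
| **Theorem 1(b)** | $O(1/\varepsilon)$ | $(\log\log\frac1\varepsilon)^{O(1)}$ |
| **Theorem 1(c)**, fixed $\gamma>0$ | $O(\varepsilon^{-1-\gamma})$ | $O(1)$ |

The idea is to boost at about $\log\log(1/\varepsilon)$ scales of probability at once. At the coarse scales examples are cheap, so trial and error can afford to find very accurate hypotheses with short descriptions. At the fine scales examples are expensive, and we ask for less accuracy. A nested search meets the demands of all scales with one hypothesis. A last step removes the remaining excess in sample size at a proportional cost in storage.

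Several ingredients are borrowed. Reweighting with a large multiplier is used for linear programming in [AKZ19], following Clarkson [C95]. Thinning a vote by means of the dual dimension is due to Moran and Yehudayoff [MY16]. The last step follows the pattern of Schapire's three-hypothesis construction [S90] and uses the overlap inequality of [RZ26], whose first-moment case is from [AHLZ24].

Section 3 shows that no comparable result holds for algorithms that must return a concept of the class. We make no claims about running time. We also leave open whether constant storage and optimal sample size can be had together.

**Notation.** Logarithms are base 2, except for "ln". Constants in $O(\cdot)$ are absolute, and those in $O_\gamma(\cdot)$ depend only on $\gamma$. The concept to be learned is $c$, and all examples are labeled by $c$. A set $h$ *errs* on $h\Delta c$. Its *$D$-error* is $D(h\Delta c)$. Its *error* is its $P$-error, where $P$ is the distribution of the examples.

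## 2. Incremental Learnability

**Definition.** Let $X$ be a countable set or a Euclidean space, and let $C$ be a class of Borel subsets of $X$. A *countable dense approximation* of $C$ is a countable $C_0\subseteq C$ that induces the same subsets as $C$ on every finite set. Fix an enumeration of $C_0$, and let $A(F)$ be its first concept consistent with the finite set of examples $F$.

The *dimension* $d$ of $C$ is the largest size of a set on which $C$ induces all subsets. The *dual dimension* $d^*$ is the largest $N$ such that some $N$ concepts cut $X$ into $2^N$ nonempty cells. We take $d^*$ to be at least 1. Always $d^*<2^{d+1}$ [A83].

**Definition.** An *incremental algorithm* with sample size $m$ and *storage* $s$ reads at most $m$ independent examples, one at a time. Between examples it retains only

- $s$ registers, each empty or holding an example it has read, and
- $s$ counters with values in $\{0,\dots,m\}$.

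Each update is a randomized measurable function of these contents and the new example. The hypothesis is a function of the final contents. The algorithm may depend on $C,\varepsilon,\delta$. It *learns* $C$ if, for every $P$ and every $c\in C$, its error is at most $\varepsilon$ with probability at least $1-\delta$. The class is *learnable* if for all $\varepsilon,\delta$ some algorithm, incremental or not, achieves this with a finite sample size.

**Example.** Axis-parallel rectangles in the plane can be learned by keeping the four extreme positive examples. This works because a discarded example is never contradicted by a later hypothesis. For a general class no such rule is evident.

**Theorem 1.** *Let $C$ have at least two concepts and a countable dense approximation. The following are equivalent.*

*(i) The dimension $d$ of $C$ is finite.*

*(ii) $C$ is learnable.*

*(iii) $C$ is learnable by incremental algorithms whose storage is independent of $\varepsilon$ and $\delta$.*

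*When they hold, then for all $0<\varepsilon,\delta\le\frac12$ and $0<\gamma\le1$ there are incremental algorithms that learn $C$ with*

*(a) sample size $O(m_0)$ and storage $O\big((d+\log\frac1\delta)\log\frac1\varepsilon\big)$;*

*(b) sample size $O(m_0)$ and storage $\big(d\,d^*\log\log\frac4{\varepsilon\delta}\big)^{O(1)}$;*

*(c) sample size $O_\gamma(m_0^{1+\gamma})$ and storage $O_\gamma((dd^*)^3)$, or storage $O_\gamma(d^5)$ if $X$ is countable.*

The bare equivalence follows from [BEHW86], [AFHM96] and [MY16]. The new assertions are (a), (b) and (c). Clearly (c) implies (iii) and (iii) implies (ii). That (ii) implies (i), also for randomized algorithms, is in [BEHW86]. We therefore assume (i) and derive (a)–(c), starting from the following known results.

**Definition.** A *compression scheme of size $k$* is a map from pairs, each consisting of a sequence of at most $k$ examples and a string of at most $k$ bits, to subsets of $X$. Every finite sample of a concept must be consistent with the image of some pair whose examples are taken from that sample without repetition.

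**Proposition 2.**

*(a) [BEHW89] Let $0<\alpha,\beta\le\frac12$. After $O((d\log\frac1\alpha+\log\frac1\beta)/\alpha)$ draws from a distribution $D$, with probability at least $1-\beta$ all consistent concepts of $C_0$ have $D$-error at most $\alpha$. Hence $O(\frac d\alpha\log\frac1\alpha)$ draws make the expected supremum of these errors at most $\alpha$.*

*(b) [VC71], [LLS01] Any $N$ concepts cut $X$ into at most $(N+1)^{d^*}$ cells. There is an absolute $K$ with the following property. If at least $Kd^*/\eta^2$ concepts are drawn independently from a distribution on $C_0$, then with probability at least $\frac12$ the fraction containing $x$ is within $\eta$ of its expectation for every $x\in X$.*

*(c) [RZ26, Proposition 2.2] Suppose $R$ assigns to each sample $S\in X^N$ a set $R(S)$ disjoint from $S$, taken from a fixed class of dimension at most $d$. For independent $S,S'\sim P^N$ and every integer $q\ge1$,*
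$$\big\|P(R(S)\cap R(S'))\big\|_q\le 62400\,(d+q)/N .$$

*(d) $C$ has a compression scheme of size $O(dd^*\log 2dd^*)$ [MY16], and one of size $O(d^2\log^2 2d)$ [C+26].*

Part (c) also holds for a randomized $R$ with independent seeds for $S$ and $S'$. To see this, replace $X$ by $X\times[0,1]$ and read the seed from the second coordinate of the first point.

We will use Chernoff's bound in this form: if the error of $h$ is at most $a/2$ or at least $2a$, then its empirical error on $N$ fresh examples lies on the wrong side of $a$ with probability at most $e^{-aN/8}$.

**Lemma 3.**

*(a) Suppose identical independent trials are repeated until one is accepted, and each is accepted with probability at least $p$. Suppose each trial produces a set $B$ and is accepted only if $N$ fresh draws from $D$ avoid $B$. Then the accepted set satisfies $\mathbb E\,D(B)\le(1+\ln\frac1p)/N$.*

*(b) Suppose a procedure reads at most $M$ examples in expectation and has error at most $1/4n$ with probability at least $7/8$. Then error at most $1/n$ can be obtained with probability at least $1-2^{-20d}$, using $O(d(M+n))$ examples in the worst case and $O(1)$ more counters.*

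**Proof.** (a) The accepted set has $D(B)>u$ with probability at most $\min(1,e^{-uN}/p)$. Integrate over $u$.

(b) Cut the procedure off after $8M$ examples. It still succeeds with probability at least $3/4$. Run it up to $21d$ times, test each result on $O(dn)$ examples with threshold $1/2n$, and return the first that passes. If none passes, return a default hypothesis. All runs fail with probability at most $2^{-42d}$. For a suitable constant, the probability that some test misleads is at most $2^{-21d}$. ∎

We next describe boosting at $r$ scales.

**Definition.** Fix positive integers $r,t,n_0,\dots,n_r$ and numbers $\Lambda_1,\dots,\Lambda_r\ge16$ with
$$n_0=1,\qquad n_j\le\Lambda_j^{t/4}\,n_{j-1}.\tag{1}$$
Hypotheses $h_1,\dots,h_T$ are chosen in $T=2rt$ rounds. Let $b(x)$ be the number of hypotheses chosen so far that err at $x$. The *$j$-weight* of $x$ is $\Lambda_j^{\,b(x)-(j-1)t}$ if $b(x)\ge(j-1)t$, and is 0 otherwise.

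In round $\tau$, a draw from $D_{j,\tau}$ is made by reading $n_j$ examples and returning one of them with probability proportional to its $j$-weight. If all weights vanish, the first is returned.

Such a draw needs one register and $O(T)$ counters. We count the examples of the block with each value of $b$. A new example of positive weight replaces the one being held with probability equal to its share of the total weight so far.

**Lemma 4.** *Suppose that*
$$\frac1T\sum_{\tau=1}^T D_{j,\tau}(h_\tau\Delta c)\le\frac1{8r\Lambda_j}\qquad(1\le j\le r).\tag{2}$$
*Then the majority vote of $h_1,\dots,h_T$ has error at most $1/n_r$.*

**Proof.** Regard $h_1,\dots,h_T$ as fixed. Let $p_j$ be the probability that at least $jt$ of them err at a random point. The vote has error at most $p_r$. We prove $p_j\le1/n_j$ by induction, the case $j=0$ being trivial.

Take $n_j$ independent points from $P$. After $\tau$ rounds, let $W_\tau$ be their total $j$-weight and $V_\tau$ the number with positive $j$-weight. Then $W_\tau\ge V_\tau$. Put
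$$Z_\tau=\ln\frac{1+W_\tau}{1+V_\tau},\qquad\text{so that } Z_0=0.$$
Let $u_\tau$ be the fraction of the weight $W_{\tau-1}$ on which $h_\tau$ errs, with $u_\tau=0$ if $W_{\tau-1}=0$.

Round $\tau$ first multiplies this part of the weight by $\Lambda_j$, which raises $Z$ by at most $\Lambda_ju_\tau$. It then changes some weights from 0 to 1. That adds the same number to $W$ and $V$, so it cannot raise $Z$. Since $\mathbb Eu_\tau\le D_{j,\tau}(h_\tau\Delta c)$, condition (2) gives $\mathbb EZ_T\le t/4$.

By induction and (1), $\mathbb EV_T=n_jp_{j-1}\le\Lambda_j^{t/4}$. Jensen's inequality and $\Lambda_j\ge16$ now give
$$\mathbb E\ln(1+W_T)\le\frac t4+\ln2+\frac t4\ln\Lambda_j<0.63\,t\ln\Lambda_j .$$
If $p_j>1/n_j$, then with probability more than $1-1/e>0.63$ some point has final weight at least $\Lambda_j^t$. This contradicts the last inequality. ∎

Boosting alone uses too many examples. The next lemma exchanges the excess for storage.

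**Definition.** A *rough learner of accuracy $1/n$* is an incremental procedure that is given an arbitrary stored set $F$ of examples. It returns a list of concepts of $C_0$, all consistent with $F$, and a Boolean combination $h$ of them. We require that

- $h$ errs only where at least a quarter of the list errs, and
- with probability at least $1-2^{-20d}$, the error of $h$ is at most $1/n$.

The storage of a rough learner does not include $F$.

A majority vote satisfies the first requirement. So does a majority of majority votes of equal size. Returning $A(F)$ is a rough learner of accuracy 1 that reads no examples.

**Lemma 5.** *Let $G\ge1$. Suppose there is a rough learner of accuracy $1/n\le G\varepsilon$, with sample size $M$ and storage $S$. Then there is an incremental algorithm with sample size $3M+O(d/\varepsilon)$ and storage $O(S+dG)$ whose error is at most $\varepsilon$ with probability at least $1-2^{-16d}$.*

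**Proof.** A *block* will be $N=\lceil K_1d/\varepsilon\rceil$ fresh examples, where $K_1=38\cdot21\cdot62400$. The algorithm is as follows.

1. Run the rough learner with $F=\emptyset$ to get $h_1$.
2. For $i=2,3$, read a block and keep the set $F_i$ of its examples on which $h_1$ errs. Run the rough learner with $F_i$ on fresh examples to get $h_i$.
3. Let $U$ be the region where $h_1,h_2,h_3$ are not unanimous. Read three blocks. From each, keep the examples in $U$ and apply $A$ to them.
4. Predict by the majority of these three concepts on $U$, and by $h_1$ elsewhere.

First ignore the limit on storage. Put $E_i=h_i\Delta c$ and $q=20d$. Outside $U$ the hypothesis errs only on $E_1\cap E_2\cap E_3$.

Condition on $h_1$. For $i=2,3$, let $c_i$ be a uniformly random member of the list returned with $h_i$, and put $R_i=E_1\cap(c_i\Delta c)$. These sets come from a fixed class of dimension at most $d$. Since $c_i$ is consistent with $F_i$, the set $R_i$ avoids the whole block from which $F_i$ was taken. The two sets are produced independently by the same randomized rule, so Proposition 2(c) applies to them.

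At a point of $E_i$, at least a quarter of the corresponding list errs. Hence
$$P(E_1\cap E_2\cap E_3)\le16\,\mathbb E\big[P(R_2\cap R_3)\mid\text{the two lists}\big].$$
By Jensen's inequality, the left side has $L_q$ norm at most $16\cdot62400\cdot21d/N$.

Now condition on $U$. The error inside $U$ is at most the sum of the three pairwise overlaps, within $U$, of the error regions from step 3. Proposition 2(c) applies to each overlap. The total error therefore has $L_q$ norm at most $19\cdot62400\cdot21d/N\le\varepsilon/2$. By Markov's inequality it exceeds $\varepsilon$ with probability at most $2^{-20d}$.

Finally, abort and return $A(\emptyset)$ if one of the five retained sets would exceed $18G\varepsilon N=O(dG)$ examples. When the relevant rough hypotheses have error at most $G\varepsilon$, the size of such a set is binomial with mean at most $3G\varepsilon N$. It then overflows with probability at most $2^{-18G\varepsilon N}\le2^{-20d}$. Adding the three possible failures of the rough learner, the total failure probability is at most $9\cdot2^{-20d}\le2^{-16d}$. ∎

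**Lemma 6.** *Error at most $\varepsilon$ can be obtained with probability at least $1-2^{-16d}$, with sample size $O(d/\varepsilon)$ and storage $O(d\log\frac1\varepsilon)$.*

**Proof.** For $n\ge2$, boost with $r=1$, $\Lambda_1=16$, $n_1=n$ and $t=\lceil\log n\rceil$. Let $h_\tau=A(F\cup F_\tau)$, where $F_\tau$ consists of $O(d)$ draws from $D_{1,\tau}$.

By Proposition 2(a), we can arrange that, given the past, the $D_{1,\tau}$-error of $h_\tau$ exceeds $1/256$ with probability at most $2^{-256\cdot21d}$. This happens in more than $T/256$ rounds with probability at most $2^T2^{-21dT}\le2^{-20d}$. Otherwise (2) holds.

Lemma 4 thus gives a rough learner of accuracy $1/n$, with sample size $O(dn\log n)$ and storage $O(d\log n)$. Apply Lemma 5 with $G=\log\frac1\varepsilon$ and $n=\lceil1/(G\varepsilon)\rceil$. ∎

**Proof that (i) implies (a).** Throughout the rest of this section let
$$L=\lceil\log(2/\delta)/d\rceil,\qquad\text{so that } Ld/\varepsilon=O(m_0).$$
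Consider $L'\ge L$ independent runs, each having error at most $\varepsilon/4$ with probability at least $1-2^{-16d}$. More than $L'/8$ of them fail with probability at most $2^{L'}2^{-2dL'}\le\delta$. Otherwise, Markov's inequality applied to the successful runs gives
$$P\{x:\text{at least }\tfrac38L'\text{ of the hypotheses err at }x\}\le\varepsilon.\tag{3}$$
Take $L'=L$ runs of Lemma 6 and return their majority vote. ∎

For (b) we need weak hypotheses that are accurate at all scales and have short descriptions. The next lemma will bound the chance of finding one by guessing.

**Lemma 7.** *For each $\nu$-tuple $z$ of points, let $g_z:X\to[0,1]$ be given, measurably in $(z,x)$. Suppose that $\mathbb E_{z\sim w^\nu}\int g_z\,dw\le\frac1{32}$ for every distribution $w$. Then for every distribution $D$ and integer $R\ge1$ there is a distribution $\mu\le R^\nu D^\nu$ such that $g=\int g_z\,d\mu(z)$ satisfies $D(g>\frac18)\le1/R$.*

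**Proof.** Let $x_1,\dots,x_R$ be independent draws from $D$, and put $B_0=0$. Given $B_{\tau-1}$, let $w_\tau$ be the law of a point selected from $x_1,\dots,x_R$ with probability proportional to $e^{B_{\tau-1}(x_i)}$. Then $w_\tau\le RD$. Put $B_\tau=B_{\tau-1}+\mathbb E_{z\sim w_\tau^\nu}\,g_z$.

Since $e^y\le1+2y$ on $[0,1]$, each step raises $\mathbb E\ln\sum_ie^{B(x_i)}$ by at most $1/16$. For large $J$ it follows that
$$\mathbb E\max_i\frac{B_J(x_i)}J\le\frac1{16}+\frac{\ln R}J<\frac{0.63}8 .$$
Let $\mu$ be the average of $w_1^\nu,\dots,w_J^\nu$, so that $g=B_J/J$. If $D(g>\frac18)>1/R$, the maximum would exceed $\frac18$ with probability more than $0.63$, a contradiction. ∎

The distribution $\mu$ is used only in the analysis.

**Definition.** Fix integers $\rho\ge r\ge1$ and put $\eta=1/(8\rho)$. By Proposition 2(a), choose $\nu=O(d)$ so that after $\nu$ draws the expected supremum of the errors of consistent concepts is at most $1/32$. Choose $\sigma=O(d^*\rho^2)$, with $\sigma\ge160\rho^2$, so that $\sigma$ concepts suffice in Proposition 2(b). Put
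$$\kappa=\sigma\nu,\qquad\Lambda=\kappa^3,\qquad\Lambda_j=\Lambda^{2^{r-j}},\qquad\theta_j=\tfrac18+2j\eta .$$
Thus $\Lambda_{j-1}=\Lambda_j^2$, and $\theta_j<\frac12$ for $j\le r$. For a list of concepts, $\ell(x)$ denotes the fraction that err at $x$.

Given distributions $D_1,\dots,D_{r-1}$, the procedure $Q_j(F)$ returns a list of $\sigma$ concepts consistent with $F$. The procedure $Q_0(F)$ returns $\sigma$ copies of $A(F)$. For $1\le j<r$, the procedure $Q_j(F)$ repeats the following trial until it is accepted.

1. For $a=1,\dots,\sigma$, draw $z_a$ from $D_j^\nu$, run $Q_{j-1}(F\cup z_a)$, and keep one uniformly random member of the list returned. The $\sigma$ concepts kept form the new list.
2. For each $i\le j$, make $N_{ij}=\lceil(\Lambda_i\Lambda_j)^2/(32\rho^2)\rceil$ fresh draws from $D_i$. Accept if the new list has $\ell\le\theta_j$ at all of them.

Each concept is $A$ applied to $F$ and at most $r\nu$ other examples, and the recursion has depth less than $r$. Apart from $F$ and the storage used for making draws, the procedure needs storage $O(r^2\kappa)$.

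**Lemma 8.** *For every $F$ and all $1\le i\le j<r$, the list returned by $Q_j(F)$ satisfies*
$$\mathbb E\,D_i(\ell>\theta_j)\le\Lambda_i^{-2}\Lambda_j^{-1}.$$
*The expected number of draws from $D_i$ is at most $\prod_{l=i}^j\Lambda_l^{5\kappa}\le\Lambda_i^{10\kappa}$.*

**Proof.** We use induction on $j$. The first task is to bound from below the probability $p$ that a trial is accepted.

Let $g_z(x)$ be the probability that a random member of $Q_{j-1}(F\cup z)$ errs at $x$. That member is always consistent with $z$, so the hypothesis of Lemma 7 holds. Apply that lemma with $D=D_j$ and $R=\Lambda_j^4$ to get $\mu$ and $g$. We claim that
$$D_i(g>\theta_{j-1}+\eta)\le\frac{8\rho}{(\Lambda_i\Lambda_j)^2}\qquad(i\le j).\tag{4}$$
For $i=j$ this follows from Lemma 7. For $i<j$, let $\ell'$ belong to the list $Q_{j-1}(F\cup z)$ with $z\sim\mu$. Then
$$g(x)=\mathbb E\ell'(x)\le\theta_{j-1}+\Pr(\ell'(x)>\theta_{j-1}).$$
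By induction, the last term has $D_i$-integral at most $\Lambda_i^{-2}\Lambda_{j-1}^{-1}=(\Lambda_i\Lambda_j)^{-2}$. Markov's inequality gives (4).

Suppose for the moment that $z_1,\dots,z_\sigma$ were drawn from $\mu$. The concepts kept would be independent and identically distributed, each erring at $x$ with probability $g(x)$. By Proposition 2(b), with probability at least $\frac12$ we would have $\ell\le g+\eta$ everywhere. In that case (4) also bounds $D_i(\ell>\theta_j)$. Since $N_{ij}\le(\Lambda_i\Lambda_j)^2/(16\rho^2)$, each of the $j$ tests would fail with probability at most $1/(2\rho)$. So the trial would be accepted with probability at least $\frac14$.

The true law of $(z_1,\dots,z_\sigma)$ is $D_j^\kappa\ge R^{-\kappa}\mu^\sigma$. Hence
$$p\ge\tfrac14\Lambda_j^{-4\kappa}.$$
Lemma 3(a) now gives
$$\mathbb E\,D_i(\ell>\theta_j)\le\frac{5\kappa\ln\Lambda_j}{N_{ij}}\le\frac{160\rho^2\kappa\ln\Lambda_j}{(\Lambda_i\Lambda_j)^2}\le\frac1{\Lambda_i^2\Lambda_j}.$$
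The last step uses $160\rho^2\le\kappa$ and $\Lambda_j/\ln\Lambda_j\ge\kappa^2$.

It remains to count draws. The expected number of trials is at most $4\Lambda_j^{4\kappa}$. If $i=j$, a trial makes at most $\kappa+N_{jj}\le2\Lambda_j^4$ draws from $D_i$. If $i<j$, then $N_{ij}\le\Lambda_i^4$, and by induction a trial makes at most $(\sigma+1)\prod_{l=i}^{j-1}\Lambda_l^{5\kappa}$ such draws in expectation. Both $8\Lambda_j^4$ and $4(\sigma+1)$ are at most $\Lambda_j^\kappa$, so Wald's identity gives the stated product. Finally, $\prod_{l\ge i}\Lambda_l\le\Lambda_i^2$. ∎

**Lemma 9.** *For $n\ge2$ there is a rough learner of accuracy $1/n$ with sample size $\varphi n$, whose storage and list length are at most $\varphi$, where $\varphi=(dd^*\log\log 8n)^{O(1)}$.*

**Proof.** Put $\bar n=4n$ and $\rho=\lceil\log\log\bar n\rceil+1$. This fixes $\kappa$ and $\Lambda$. Let $r$ be the least positive integer with $\Lambda^{20\kappa(2^r-1)}\ge\bar n$, so that $r\le\rho$. Put
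$$t=80\kappa,\qquad G_j=\Lambda_j^{20\kappa},\qquad n_j=\Big\lceil\bar n\Big/\prod_{i>j}G_i\Big\rceil .$$
Then (1) holds and $n_r=\bar n$. The minimality of $r$ gives $G_2\cdots G_r<\bar n$. Consequently
$$n_i\le2\bar n/G_{i+1}=2\bar n\,\Lambda_i^{-10\kappa}\qquad(1\le i<r).\tag{5}$$

In round $\tau$, write $D_j=D_{j,\tau}$. Store a set $F_\tau$ of $\nu'=O(d\Lambda^3)$ draws from $D_r$, enough that the expected supremum of the $D_r$-errors of consistent concepts is at most $\Lambda^{-2}$. Let $h_\tau$ be the majority vote of $Q_{r-1}(F\cup F_\tau)$.

The expected $D_j$-error of $h_\tau$ is at most $2\Lambda_j^{-2}$. For $j<r$ this follows from Lemma 8. For $j=r$ it follows from Markov's inequality, because every voter is consistent with $F_\tau$. Hence (2) fails with probability at most $16r^2/\Lambda\le\frac18$. By Lemma 4, the majority of $h_1,\dots,h_T$ has error at most $1/4n$ with probability at least $\frac78$.

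A draw from $D_i$ reads $n_i$ examples. By Lemma 8 and (5), each scale $i<r$ therefore costs at most $2\bar n$ examples per round in expectation. The expected total is at most $T(2r+\nu')\bar n$.

The list has $T\sigma$ concepts, and the storage is $O(T(\nu'+r\kappa)+r^2\kappa)$. All of $T,\nu',\kappa,r$ are polynomial in $d,d^*,\rho$. Lemma 3(b), with default $A(F)$, completes the proof. ∎

**Proof that (i) implies (b).** Let $G\ge1$ bound the factor $\varphi$ of Lemma 9 for all $n\le\lceil4/\varepsilon\rceil$. Apply Lemma 5 with $\varepsilon/4$ in place of $\varepsilon$ and with $n=\lceil4/(G\varepsilon)\rceil$. If $n=1$, use the trivial rough learner. In either case $M=O(1/\varepsilon)$.

We obtain error at most $\varepsilon/4$ with probability at least $1-2^{-16d}$, with sample size $O(d/\varepsilon)$ and storage $O(dG)$. The hypothesis is a Boolean combination of at most $v=3G+3$ concepts.

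To reach confidence $1-\delta$, we approximate the vote in (3) by the standard merge-and-halve method (see [BCEG07]). Put $\xi=1/(8(1+\log L))$. Any $2u$ of our hypotheses cut $X$ into at most $(2uv+1)^{d^*}$ cells. Pair them and keep a random member of each pair. By Hoeffding's inequality, if
$$2(2uv+1)^{d^*}e^{-2u\xi^2}<1,$$
then some outcome changes the average of their indicator functions by at most $\xi$ at every point. This condition holds for some $u$ polynomial in $d^*$, $\log v$ and $1/\xi$.

If $L\le u$, store $L$ runs and take their majority. Otherwise make $L'=u2^J$ runs, where $L\le L'<2L$. Collect the hypotheses in groups of $u$, of level 0. Whenever two groups have the same level, halve their union as above to form one group of the next level. At most $J+1$ groups are held at any time.

The average of the final group is within $J\xi\le\frac18$ of the average of all $L'$ hypotheses. So its majority errs only on the set in (3). The sample size is $O(Ld/\varepsilon)=O(m_0)$. The storage is $O((J+1)udG)$, and $\log L=O(\log\log\frac4\delta)$, which gives the stated bound. ∎

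For (c) one scale suffices, with a compression scheme as the source of weak hypotheses.

**Lemma 10.** *Suppose $C$ has a measurable compression scheme of size $k>d$. Then error at most $\varepsilon$ can be obtained with probability at least $1-2^{-16d}$, with sample size $O_\gamma(d\varepsilon^{-1-\gamma})$ and storage $O_\gamma(k^2\log k)$.*

**Proof.** Put $n=4\lceil1/\varepsilon\rceil$ and $\Lambda=\lfloor n^{\gamma/(20k)}\rfloor$, and let $K_2$ be a large absolute constant. If $\Lambda<K_2k^2$, then $\log n=O_\gamma(k\log k)$ and Lemma 6 suffices. Assume otherwise, and put $N=\Lambda^2$.

Given a distribution $D$, repeat the following trial. Choose uniformly a length at most $k$ and a string of at most $k$ bits. Draw a sequence of that length from $D$ and apply the scheme. Accept the resulting set if it is correct on $N$ fresh draws.

Among $N+k$ independent draws, some sequence and string reproduce all the labels. By symmetry and the union bound, the acceptance probabilities of the different lengths and strings therefore sum to at least $(N+k)^{-k}$. There are at most $(k+1)2^{k+1}$ choices, so a trial is accepted with probability at least $N^{-4k}$.

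The expected number of draws is thus at most $2N^{4k+1}\le\Lambda^{10k}\le n^{\gamma/2}$. By Lemma 3(a), the accepted set has expected $D$-error at most
$$(1+8k\ln\Lambda)/\Lambda^2\le1/(64\Lambda).$$

Use this procedure in every round of boosting, with $r=1$, $n_1=n$, $\Lambda_1=\Lambda$ and $t=\lceil4\ln n/\ln\Lambda\rceil=O_\gamma(k)$. Condition (2) holds with probability at least $\frac78$. The storage is $O(tk)$, and the expected number of examples read is at most $2tn^{1+\gamma/2}$. Since $k\le n^{\gamma/2}$, Lemmas 4 and 3(b) finish the proof. ∎

**Proof that (i) implies (c).** The first scheme of Proposition 2(d) is measurable (see the Appendix), and so is the second when $X$ is countable. They give $k^2\log k=O((dd^*)^3)$ and $k^2\log k=O(d^5)$, respectively.

It remains to raise the confidence using only $O(1)$ more counters. We use tests of increasing length and tolerance, as in [GM16]. Put
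$$J=\lceil1/\gamma\rceil,\qquad\lambda=\lceil2L^\gamma\rceil,\qquad a_i=4^{i-J}\varepsilon/2,\qquad u=\lceil32d/a_0\rceil .$$
An *attempt* runs Lemma 10 with error parameter $a_0/2$ and then tests the result in phases $i=0,\dots,J$. Phase $i$ reads $u\lambda^i$ examples and rejects if the empirical error exceeds $a_i$. We return the first hypothesis that passes all phases.

Rejection in phase 0 has probability at most $2^{-16d}+2^{-4d}\le2^{-3d}$. Rejection in phase $i\ge1$ has probability at most $2^{-4d\lambda^{i-1}}$, whatever the hypothesis. Indeed, if its error is at least $2a_{i-1}=a_i/2$, this bounds the chance of passing phase $i-1$. Otherwise it bounds the chance of failing phase $i$.

Charge $W=1$ for a rejection in phase 0, and $W=\lambda^{i-1}$ for a rejection in phase $i\ge1$. Then
$$\mathbb E\big[2^{dW};\text{ rejected}\big]\le\tfrac14+\tfrac17<\tfrac12 .$$
Apply Markov's inequality and sum over the number of consecutive rejections. The total charge reaches $L$ with probability at most $2^{-dL}\sum_{j\ge1}2^{-j}\le\delta/2$.

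The expected number of attempts is at most 2, and $\lambda^J\ge L$. So a hypothesis of error greater than $\varepsilon=2a_J$ is returned with probability at most $2\cdot2^{-4dL}\le\delta/2$.

If the charge stays below $L$, there are at most $L$ attempts, and their tests read at most $2u\lambda L+2u\lambda^J$ examples. The total number read is then
$$O_\gamma\big(Ld\varepsilon^{-1-\gamma}+L^{1+\gamma}d/\varepsilon\big)=O_\gamma(m_0^{1+\gamma}).$$
Stop the algorithm at this bound. This proves (c), and with it Theorem 1. ∎

## 3. Hypotheses from the Class Itself

The algorithms of [BEHW86] return members of $C$, and with unlimited storage this restriction costs only a logarithmic factor in sample size. With small storage it can cost almost a factor $1/\varepsilon$, already in dimension one. The proof is an information argument of the kind used by Shamir [Sh14].

**Theorem 11.** *Let $N\ge50$ and let $C$ be the class of singletons of $\{1,\dots,N\}$. Suppose an incremental algorithm with sample size $m\ge1$ and storage $s\ge1$ always returns a member of $C$, and learns $C$ with $\varepsilon=1/N$ and $\delta=\frac12$. Then*
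$$s\,(m+N)\log(m+N)=\Omega(N^2).$$

**Proof.** If the concept is $\{x\}$ and $P$ is uniform on the other points, then the algorithm must return $\{x\}$ with probability at least $\frac12$.

Feed the algorithm $J=\lceil2m/(N-1)\rceil$ independent blocks of negative examples. Under the law $\mathbf P_0$, each point occurs in each block an independent Poisson(1) number of times, in random order. Updates that are undefined on such input may be defined arbitrarily. Let $\mathbf P_x$ be this law conditioned on $x$ never occurring.

Under $\mathbf P_x$, Chebyshev's inequality shows that fewer than $m$ examples are supplied with probability at most $4/(N-1)$. Hence
$$\mathbf P_x(\text{the output is }\{x\})\ge\frac12-\frac4{N-1}.\tag{6}$$

Record the configuration of the algorithm, including the number of examples read, after each block. There are at most $e^b$ configurations, where $b=O(s\log(m+N))$.

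Given the record so far, let $\lambda_x$ be the relative entropy of the next configuration under $\mathbf P_x$ with respect to $\mathbf P_0$. Under $\mathbf P_0$, the events that the various points are absent from the next block are independent. Their mutual informations with the next configuration therefore sum to at most $b$. The event for $x$ has probability $1/e$, so its mutual information is at least $\lambda_x/e$. Thus $\sum_x\lambda_x\le eb$ for every record.

For each $x$, truncate the record just before the block at which the running sum of the $\lambda_x$ would exceed $\frac18$. Any given record is truncated for at most $8eJb$ values of $x$. By the chain rule, the truncated record has relative entropy at most $\frac18$ under $\mathbf P_x$ with respect to $\mathbf P_0$. By Pinsker's inequality, its two laws differ by at most $\frac14$ in total variation.

Apply this to the event that the record is truncated or the output is $\{x\}$, and average over $x$. With (6) we obtain
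$$\frac12-\frac4{N-1}\le\frac14+\frac{1+8eJb}N .$$
Hence $Jb\ge N/(64e)$. Since $J\le4(m+N)/N$, the theorem follows. ∎

## 4. Open Problems

The principal question is whether parts (b) and (c) of Theorem 1 can be combined: is every class of finite dimension learnable with sample size $O(m_0)$ and storage independent of $\varepsilon$ and $\delta$? We have no lower bound that excludes this when hypotheses may lie outside the class.

The dual dimension can be exponential in $d$. Part (c) avoids it on countable domains, but the nested search in (b) needs it to thin a vote. Can the storage in (b) be made polynomial in $d$ and $\log\log(1/\varepsilon\delta)$?

## Appendix

A countable dense approximation is the sufficient condition for good behavior given in the Appendix of [BEHW86]. Every class on a countable domain has one, as do rectangles, half-spaces and balls.

Under this condition $A$ has countable range and Borel level sets. Every hypothesis used for (a) and (b) is a Boolean combination of members of $C_0$. Thus there are only countably many such hypotheses, and all procedures and events in those proofs are measurable.

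A compression scheme is *measurable* if membership of $x$ in the reconstructed set is a Borel condition on $x$, the examples and the bits. On a countable domain this is automatic.

The scheme of [MY16] can be built from $A$ as follows. Given a finite sample, Proposition 2(a) and the minimax theorem give a distribution on subsamples $F$ of size $O(d)$ under which $A(F)$ is correct at each sample point with probability at least $\frac23$. By Proposition 2(b), the majority of $A(F)$ over some $O(d^*)$ such subsamples is correct on the whole sample. We retain their union, and use $O(dd^*\log2dd^*)$ bits to identify the subsamples. The reconstruction is a majority of values of $A$, so it is measurable.
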